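\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm,fullpage}
\usepackage[authoryear]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cond}[prop]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[prop]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\ks}{k^\star}
\newcommand{\Pa}{\P_{F,G}^{\ks}}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}

\title{Open-end monitoring procedures with finitely many states:\\ the trade-off between memory and detection delay}
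\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study open-end monitoring procedures that know the current time $k$, carry one of $S(k)$ states from one observation to the next, and control the probability of ever raising a false alarm. The function $S$ is nondecreasing with $S(2k)\le 2S(k)$. For independent multivariate observations and a fixed change in distribution at a late time $\ks$, we show that the best detection delay is of order $\log\ks\,\{1+\log\log\ks/S(\ks)\}$. The upper bound is attained by a single nonparametric procedure whenever $S(k)/\log^*k\to\infty$. The lower bound holds for most change points, even if both distributions are known, provided that their log-likelihood ratio has an exponential moment under each of them. All changes can be detected if and only if $S(k)\to\infty$, and they can all be detected with first-order optimal delay if and only if $S(k)/\log\log k\to\infty$. For changes of a given minimal size at given points, a fixed number of states yields a delay barely larger than $\log\ks\log\log\ks$. Upper bounds are also obtained for time series with known bounds on their mixing coefficients.
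\end{abstract}

\section{Introduction}

The control charts of statistical process control were designed to be operated with very little bookkeeping. The chart of \cite{Pag54}, for instance, summarizes the past by one number. With a constant control limit, however, it eventually raises a false alarm. The \emph{open-end} procedures initiated by \cite{ChuStiWhi96} instead keep the probability of a false alarm below a level $\alpha$ over an unlimited horizon.

\cite{HolKojVer22} proposed procedures of this kind for changes in the distribution function (d.f.) of $d$-dimensional observations $\bm X_1,\bm X_2,\dots$. They compare empirical d.f.s at $p$ points, before and after every candidate change point. In their concluding remarks, they note a conflict between power and open-endedness. Their detector becomes more expensive with every observation, so that it cannot actually be run forever, while the inexpensive ordinary cumulative sum detector is much less powerful. Moreover, a fixed set of points cannot reveal every change. The purpose of this work is to find out how much of this conflict is unavoidable: how much must a procedure remember in order to detect every change, and how does its delay depend on what it remembers?

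Delay and storage have both received attention recently. Suppose that the d.f.\ of independent observations changes from $F$ to $G$ after time $\ks$. Without a memory constraint, the benchmark delay is $\log\ks/I(G,F)$, where $I$ is the Kullback--Leibler divergence. The corresponding lower bound rests on the change of measure of \cite{Lai98}; see \cite{SahRam26} and \cite{BhaRam26} for recent nonparametric optimality results. Logarithmic delays are obtained by \cite{BasKut25}, in particular for changes in a univariate d.f. The kernel procedure of \cite{KalGav25} and the grid-based procedures of \cite{Moe25} reach logarithmic delays while storing $O(\log k)$ vectors of real numbers at time $k$. For a single sample and a known null d.f., \cite{LebTet24} give a Kolmogorov--Smirnov type test that uses polylogarithmic space. None of these results says how much memory open-end monitoring requires.

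We measure memory as in \cite{Cov69}, by the number $S(k)$ of values that the summary of the past can take at time $k$. The update rule may depend on $k$, just as a threshold function does. Our main finding is that, for independent observations and a fixed change, the optimal delay is of order
\begin{equation}
\label{eq:law}
\log\ks\left\{1+\frac{\log\log\ks}{S(\ks)}\right\}.
\end{equation}
The lower bound requires an exponential moment for the log-likelihood ratio and holds for most values of $\ks$. The upper bound holds for all $F\ne G$ on $\R^d$ and is attained by one procedure that knows neither d.f. It contains an additional iterated logarithm if $S$ grows extremely slowly. In particular, about $\log_2\log\log k$ bits are necessary and sufficient for logarithmic delays. For comparison, Page's statistic for known $F$ and $G$, with a limit of order $\log k$, already takes at least of the order of $\log k$ values when the likelihood ratio is bounded.

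The closest earlier work concerns tests of two hypotheses with finite memory, surveyed by \cite{BerOrdSha24}. \cite{HelCov70} treated time-invariant rules. \cite{Cov69} showed that time-varying rules can drive both error probabilities to zero, and \cite{CovFreHel76} considered finite samples. For a chain of $n$ sensors passing binary messages, \cite{TayTsiWin08} proved that the error probability decays subexponentially and, under finite divergences, no faster than $e^{-cn^b}$ for any $b>\frac12$. Our arguments also contribute to that problem. Under the moment condition above, the optimal error probability with $s$ states is $\exp\{-\Theta(\sqrt{ns})\}$ for all $s\le n$ that exceed a constant and a multiple of $\log^*n$. We are not aware of an earlier proof of this rate or of~\eqref{eq:law}.

Section~\ref{sec:main} defines the procedures and states the results for independent observations. Section~\ref{sec:dep} deals with time series and Section~\ref{sec:test} with tests of two hypotheses. Section~\ref{sec:conc} discusses limitations and open questions. The proofs are given in the appendices.

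Throughout, inequalities between vectors are componentwise, and a d.f.\ is identified with its probability measure. For $x\ge1$, we set $\log_{(0)}x=x$ and $\log_{(q+1)}x=\max\{1,\log(\log_{(q)}x)\}$, and $\log^*x$ is the smallest $q$ such that $\log_{(q)}x=1$. We write $I(G,F)=\int\log(dG/dF)\,dG$ if $G\ll F$ and $I(G,F)=\infty$ otherwise, with $1/\infty=0$.

\section{Finite-state procedures and related asymptotics}
\label{sec:main}

\subsection{Procedures, memory budgets and delays}

A \emph{memory budget} is a nondecreasing function $S:\N\to\N$ such that $S(2k)\le2S(k)$ for all $k$. A \emph{procedure with budget $S$} consists of an initial state $Z_0$, sets $\Zc_k$ with at most $S(k)$ elements, an absorbing alarm state $\dagger$ and measurable rules $\phi_k$. It evolves according to
\begin{equation}
\label{eq:proc}
Z_k=\phi_k(Z_{k-1},\bm X_k,U_k)\in\Zc_k\cup\{\dagger\},\qquad \tau=\inf\{k:Z_k=\dagger\},
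\end{equation}
where the $U_k$ are independent standard uniform variables, independent of the observations. The procedure is \emph{deterministic} if it ignores the $U_k$.

In this section, the observations are independent. Under $\P_F$, they all have d.f.\ $F$. Under $\Pa$, they have d.f.\ $F$ up to time $\ks$ and d.f.\ $G$ afterwards. A learning sample, if there is one, is simply the beginning of the sequence. A procedure has \emph{level} $\alpha\in(0,1)$ if
\[
\P_F(\tau<\infty)\le\alpha\qquad\text{for every d.f.\ $F$ on }\R^d.
\]
We say that it has \emph{delay at most $n(\ks)$ at $(F,G)$} if
\begin{equation}
\label{eq:delay}
\Pa\{\tau>\ks+n(\ks)\}\to0\qquad\text{as }\ks\to\infty.
\end{equation}

\begin{remark}
\label{rem:clock}
Only the information retained about past observations is counted in~\eqref{eq:proc}. The time $k$ is regarded as a stamp that arrives with $\bm X_k$. With bounded memory, some access to time is indispensable. Indeed, if neither the state set nor the rule depends on $k$, then $(Z_k)$ is a finite homogeneous Markov chain under $\P_F$, and the states other than $\dagger$ from which $\dagger$ is accessible are transient. These states are the same for any $G$ equivalent to $F$, so that $\Pa(\ks<\tau<\infty)\to0$.
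\end{remark}

\subsection{A lower bound on the delay}

If one observation can prove that a change has occurred, memory may be unnecessary. The following condition excludes such cases. It holds for bounded log-likelihood ratios, and for any two distinct members of an exponential family with an open natural parameter space.

\begin{cond}[On the likelihood ratio]
\label{cond:LR}
The d.f.s $F$ and $G$ are distinct and mutually absolutely continuous and, for some $\delta>0$,
\[
\int(dG/dF)^\delta\,dG+\int(dF/dG)^\delta\,dF<\infty.
\]
\end{cond}

Our first theorem is proven in Appendix~\ref{app:lower}. It applies even to procedures designed with full knowledge of $F$ and $G$.

\begin{thm}
\label{thm:lower}
Assume Condition~\ref{cond:LR} and fix $\eps\in(0,1)$. There exist $c>0$ and a sequence $\delta_N\to0$, depending only on $F$, $G$ and $\eps$, with the following property. For every memory budget $S$, every procedure with that budget and every $N\ge3$, the inequality
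\[
\Pa\left(\ks<\tau\le\ks+\log N\,\max\left\{\frac{1-\eps}{I(G,F)},\ c\,\frac{\log\log N}{S(N)}\right\}\right)\le\delta_N
\]
holds for all but at most $N/\log N$ of the integers $\ks\in[N,2N)$.
\end{thm}

For a procedure of level $\alpha$, the displayed delay is thus exceeded with probability at least $1-\alpha-\delta_N$. Exceptional values of $\ks$ must be allowed, because a procedure can spend its false alarm probability near a sparse set of dates.

The idea of the proof is as follows. Give each state a height, namely the logarithm of the null probability that it leads to an alarm soon. A detection requires a climb of about $L=\log N$. In $n$ steps there are only $nS$ states in all, so a typical height has about $nS/L$ states near it. Only these states can carry the procedure past that height. Hence, even after the change, the procedure stays below it with probability at least $e^{-CnS/L}$. Since $L^{1/2}$ well separated heights all have to be passed, $nS/L$ must be at least of order $\log L$. Deterministic barriers for martingales with finitely many values were used, for other purposes, by \cite{Son87}.

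\subsection{A procedure for all changes}

The next theorem is proven in Appendix~\ref{app:upper}. It makes no assumption on $F$ or $G$.

\begin{thm}
\label{thm:upper}
Let $d\ge1$, let $\alpha\in(0,1)$ and let $S$ be a memory budget with $S(k)\to\infty$. There exists a deterministic procedure with budget $S$ and level $\alpha$ with the following property. For all $F\ne G$ and $\eps>0$, there is a constant $C$ such that its delay at $(F,G)$ is at most
\begin{equation}
\label{eq:upper}
\log\ks\left\{\frac1{I(G,F)}+\eps+C\lambda(\ks)\,\frac{\log\log\ks}{S(\ks)}\right\},\qquad\text{where }\lambda(k)=\log_{(\ip{S(k)/C})}k.
\end{equation}
\end{thm}

The factor $\lambda(k)$ is always of smaller order than any fixed iterate of the logarithm. If $S(k)/\log^*k\to\infty$, it equals one for large $k$, and Theorems~\ref{thm:lower} and~\ref{thm:upper} together give~\eqref{eq:law} under Condition~\ref{cond:LR}.

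The procedure sees the data only through indicators $\1(\bm X_k\le\bm x)$, for a slowly growing set of points $\bm x$. Most of the time, it runs cheap tests that describe the recent past and look for a departure from it. When a departure is suspected, it forgets everything except the description of that departure and carries out one demanding confirmation test. All these tests are built from a short counter by nested conjunctions and disjunctions. This form of amplification goes back to \cite{MooSha56}, and its use with few states to \cite{Cov69} and \cite{BroVer10}; see also \cite{Ste13}. What we need in addition is that the nesting can be arranged so as to preserve the product of the two error exponents per observation.

We can now answer the question raised in the introduction. The proof is in Appendix~\ref{app:cor}.

\begin{thm}
\label{thm:iff}
Let $d\ge1$, let $\alpha\in(0,1)$ and let $S$ be a memory budget. There exists a procedure with budget $S$ and level $\alpha$ that, for all $F\ne G$,
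\begin{itemize}
\item[\textup{(i)}] satisfies $\Pa(\tau<\infty)\to1$ as $\ks\to\infty$, if and only if $S(k)\to\infty$;
\item[\textup{(ii)}] has delay $O(\log\ks)$, if and only if $\liminf_{k\to\infty}S(k)/\log\log k>0$;
\item[\textup{(iii)}] has delay at most $\{1/I(G,F)+\eps\}\log\ks$ for every $\eps>0$, if and only if $S(k)/\log\log k\to\infty$.
\end{itemize}
\end{thm}

\subsection{Monitoring with a fixed number of states}

By Theorem~\ref{thm:iff}~(i), bounded memory cannot handle all changes. It can handle the alternatives of \cite{HolKojVer22}, in which the d.f.\ changes at one of $p$ given points, once a minimal size of change is specified. The following result is proven in Appendix~\ref{app:upper}.

\begin{thm}
\label{thm:fixed}
Let $\bm x_1,\dots,\bm x_p\in\R^d$, $\Delta\in(0,1)$ and $q\in\N$. There is an integer $S$, depending only on $p$, $\Delta$ and $q$, such that, for every $\alpha\in(0,1)$, some deterministic procedure with $S$ states has level $\alpha$ and delay at most
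\[
\log\ks\cdot\log\log\ks\cdot\log_{(q)}\ks.
\]
The convergence in~\eqref{eq:delay} is uniform over all $(F,G)$ with $\max_{\ell\le p}|F(\bm x_\ell)-G(\bm x_\ell)|\ge\Delta$.
\end{thm}

Theorem~\ref{thm:lower} shows that, at pairs satisfying Condition~\ref{cond:LR}, no fixed number of states can remove the factor $\log\log\ks$.

\section{The case of serially dependent observations}
\label{sec:dep}

Suppose now that the observations form a stationary time series under the null. Under the alternative, they are taken from a stationary series with contemporary d.f.\ $F$ up to time $\ks$, and from another one with contemporary d.f.\ $G$ afterwards. The dependence between the two series is arbitrary. The mixing coefficients of a series are
\[
\alpha^{\bm X}_g=\sup|\P(A\cap B)-\P(A)\P(B)|,\qquad\varphi^{\bm X}_g=\sup|\P(B\mid A)-\P(B)|,
\]
where the suprema run over $k\in\N$, $A\in\sigma(\bm X_i:i\le k)$ with $\P(A)>0$, and $B\in\sigma(\bm X_i:i\ge k+g)$. In the next result, proven in Appendix~\ref{app:rest}, the level is guaranteed over all stationary series that satisfy the stated bound, and the procedure depends on that bound.

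\begin{prop}
\label{prop:dep}
\textup{(i)} Let $\bar\varphi_g\to0$. For series with $\varphi^{\bm X}_g\le\bar\varphi_g$ for all $g$, Theorem~\ref{thm:upper} holds with $1/I(G,F)+\eps$ replaced by $C$, and Theorem~\ref{thm:fixed} holds with $S$ depending also on $(\bar\varphi_g)$.

\textup{(ii)} Let $S$ be the budget in Theorem~\ref{thm:upper} or Theorem~\ref{thm:fixed}, and let the numbers $\bar\alpha_g$ and the integers $t_1<t_2<\cdots$ satisfy $\sum_{i\ge2}S(i)\,\bar\alpha_{t_i-t_{i-1}}<\infty$. For series with $\alpha^{\bm X}_g\le\bar\alpha_g$ for all $g$, the theorem holds for a procedure that reads only $\bm X_{t_1},\bm X_{t_2},\dots$, with time counted in observations read.
\end{prop}

Part~(i) shows that the order of the delay is unchanged under $\varphi$-mixing at any given rate. \cite{HolKojVer22} work with $\alpha^{\bm X}_g=O(g^{-a})$ for some $a>3$. Given such a bound and $S(k)=O(\log k)$, part~(ii) applies with $t_i=\ip{i^{4/3}}$ and yields a delay $O\{(\ks)^{1/4}\log^2\ks\}$ on the original time scale. In the setting of Theorem~\ref{thm:fixed} with $q\ge2$, a fixed number of states suffices for this.

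\section{Finite-state tests of two hypotheses}
\label{sec:test}

Consider $n$ independent observations whose common d.f.\ is either $F$ or $G$. They are processed by time-varying, possibly randomized rules with $s$ states, and the decision is a function of the last state. Let $\pi_{n,s}$ be the infimum, over all such tests, of the larger of the two error probabilities. The following result is proven in Appendix~\ref{app:rest}.

\begin{prop}
\label{prop:test}
Under Condition~\ref{cond:LR}, there are positive constants $\kappa$, $c$ and $s_0$ such that the following holds. If a test with $s$ states has error probabilities at most $e^{-a}$ under $F$ and $e^{-b}$ under $G$, with $a,b>0$, then $ab\le\kappa ns$. Moreover, for $s_0\le s\le n$,
\[
c\sqrt{\frac{ns}{\log_{(\ip{s/5})}n}}\le\log\frac1{\pi_{n,s}}\le\sqrt{\kappa ns}.
\]
The two sides are of the same order as soon as $s\ge5\log^*n$.
\end{prop}

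\section{Concluding remarks}
\label{sec:conc}

We close with three comments on the scope of the results.
\begin{itemize}
\item The changes are fixed and $\ks$ tends to infinity. The guarantee on the level is not asymptotic, but our procedures may remain inactive for a long initial period and the constants are large. They show what is possible and are not proposed for immediate use.
\item Neither the clock nor the work needed to evaluate $\phi_k$ is charged to the budget. This strengthens the lower bound. For the upper bound, it means that a device without time stamps would also have to store $k$.
\item When $S$ is bounded, or when $S(k)/\log^*k$ does not diverge, our upper and lower bounds can differ by an iterated logarithm. We have not determined whether such a factor is necessary. We have not identified the best constant in front of the second term of~\eqref{eq:law} either, and we make no optimality claim for Proposition~\ref{prop:dep}~(ii).
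\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Consider $n$ consecutive steps of a recursion of the form~\eqref{eq:proc}. Relabel the times as $0,\dots,n$ and suppose that there are at most $s$ states at each of them, $\dagger$ included. The states form a Markov chain. We denote its law by $P$ when the inputs have d.f.\ $F$, and by $Q$ when they have d.f.\ $G$. By Condition~\ref{cond:LR} and H\"older's inequality, there are $\gamma\ge1$ and $\theta=\delta/(1+\delta)$, depending only on $F$ and $G$, such that
\begin{equation}
\label{eq:holder}
Q(B\mid Z_t=z)\le\gamma P(B\mid Z_t=z)^\theta,\qquad P(B\mid Z_t=z)\le\gamma Q(B\mid Z_t=z)^\theta
\end{equation}
for every event $B$ determined by $Z_{t+1}$. Here and below, conditioning on $Z_t=z$ means starting the chain from $z$ at time $t$.

Fix a set $A$ of final states and a slope $\sigma\ge0$. Define
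\[
v_t(z)=P(Z_n\in A\mid Z_t=z),\qquad h_t(z)=\log v_t(z)-\sigma t\in[-\infty,0],\qquad H_t=h_t(Z_t).
\]
We call $h_t(z)$ the height of $z$. Since $v_t(Z_t)$ is a $P$-martingale, Markov's inequality gives
\begin{equation}
\label{eq:markov}
P(H_{t+1}\ge y\mid Z_t=z)\le e^{h_t(z)-y-\sigma},\qquad y\in\R.
\end{equation}
In particular, the height $-\infty$ is absorbing under $P$, and under $Q$ by~\eqref{eq:holder}. The \emph{cost} of a barrier $y\in\R$ and the total cost are
\[
\chi(y)=\sum_{t=0}^{n-1}\ \sum_{z:\,h_t(z)<y}-\log Q(H_{t+1}<y\mid Z_t=z),\qquad\Gamma=\int_\R\chi(y)\,dy.
\]
Neither depends on the initial state.

\begin{lem}
\label{lem:barrier}
\textup{(i)} If $h_t(z)<y$, then $Q(H_u<y\text{ for all }t\le u\le n\mid Z_t=z)\ge e^{-\chi(y)}$.

\textup{(ii)} There is a finite $\kappa>0$, depending only on $F$ and $G$, such that $\Gamma\le\kappa ns$.
\end{lem}

\begin{proof}
Let $\chi_u(y)$ be the inner sum in the definition of $\chi(y)$ at time $u$. Its terms are nonnegative. From any state below $y$ at time $u$, the $Q$-probability of being below $y$ at time $u+1$ is therefore at least $e^{-\chi_u(y)}$. The Markov property gives~(i).

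If $y=h_t(z)+x$ with $x>0$, then~\eqref{eq:holder} and~\eqref{eq:markov} imply that
\[
Q(H_{t+1}<y\mid Z_t=z)\ge\psi(x):=\max\left\{1-\gamma e^{-\theta x},\ \left(\frac{1-e^{-x}}\gamma\right)^{1/\theta}\right\}.
\]
The function $-\log\psi$ is $O\{\log(1/x)\}$ near zero and $O(e^{-\theta x})$ at infinity. Hence $\kappa=\int_0^\infty-\log\psi(x)\,dx$ is finite. Each pair $(t,z)$ of finite height contributes at most $\kappa$ to $\Gamma$, and the other pairs contribute nothing.
\end{proof}

\begin{lem}
\label{lem:many}
Let $L\ge4$, and suppose that $\sigma n\le L/2$ and $\Gamma\le(L\log L)/16$. For every $z$ such that $v_0(z)\le e^{-L}$,
\[
Q(Z_n\in A\mid Z_0=z)\le\gamma ne^{-\theta\sqrt L}+\exp(-L^{1/4}/4).
\]
\end{lem}

\begin{proof}
All probabilities are for the chain started from $z$. Let $w=\sqrt L$ and $K=\ip{w/2}\ge w/4$. For $\xi\in(0,w)$, set $y_i=-L+\xi+(i-1)w$. Since $\int_0^w\sum_{i\le K}\chi(y_i)\,d\xi\le\Gamma$, we can fix $\xi$ such that $\sum_{i\le K}\chi(y_i)\le\Gamma/w$. By convexity,
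\begin{equation}
\label{eq:kraft}
\sum_{i=1}^Ke^{-\chi(y_i)}\ge K\exp\left(-\frac\Gamma{Kw}\right)\ge\frac{\sqrt L}4\exp\left(-\frac{4\Gamma}L\right)\ge\frac{L^{1/4}}4.
\end{equation}
Let $T_0=0$ and, for $1\le i\le K$, let $T_i=\inf\{t:H_t\ge y_i\}$ and $B_i=\{T_i\le n,\ H_{T_i}<y_{i+1}\}$. We have $H_0\le-L<y_1$ and, on $\{Z_n\in A\}$, $H_n=-\sigma n\ge-L/2>y_K$. Thus, on $\{Z_n\in A\}$, either all of $B_1,\dots,B_K$ occur, or the height increases by at least $w$ in one step. By~\eqref{eq:holder} and~\eqref{eq:markov}, the latter event has $Q$-probability at most $\gamma ne^{-\theta w}$.

The event $B_1\cap\dots\cap B_{i-1}$ is determined at time $T_{i-1}$, and on this event $H_{T_{i-1}}<y_i$. By the strong Markov property and Lemma~\ref{lem:barrier}~(i), the conditional $Q$-probability of $B_i$ given this event is at most $1-e^{-\chi(y_i)}$. Hence
\[
Q(B_1\cap\dots\cap B_K)\le\exp\Big\{-\sum_{i=1}^Ke^{-\chi(y_i)}\Big\},
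\]
and~\eqref{eq:kraft} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
We may assume that $N$ is large. Call an integer $\ks\in[N,2N)$ \emph{quiet} if
\[
\P_F(\ks<\tau\le\ks+\log^2N)\le(\log^3N)/N.
\]
The left-hand sides sum to at most $\log^2N$ over all $\ks$. Hence at most $N/\log N$ values are not quiet.

Let $\ks$ be quiet, let $1\le n\le\log^2N$ and set $L=\log N-4\log\log N$. We apply the above construction to the times $\ks,\dots,\ks+n$, with $A=\{\dagger\}$ and $s=S(3N)+1\le5S(N)$. The state $Z_{\ks}$ has the same law under $\P_F$ and $\Pa$. By Markov's inequality, the probability that $Z_{\ks}\ne\dagger$ and $v_0(Z_{\ks})>e^{-L}$ is at most $1/\log N$. Lemma~\ref{lem:many} therefore shows that, if $\sigma n\le L/2$ and $\Gamma\le(L\log L)/16$, then
\begin{equation}
\label{eq:master}
\Pa(\ks<\tau\le\ks+n)\le\frac1{\log N}+\gamma(\log^2N)e^{-\theta\sqrt L}+\exp(-L^{1/4}/4).
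\end{equation}
The right-hand side tends to zero.

Take $\sigma=0$, $c=1/(100\kappa)$ and $n=\ip{c\log N\log\log N/S(N)}$; there is nothing to prove if $n=0$. Lemma~\ref{lem:barrier}~(ii) gives $\Gamma\le(\log N\log\log N)/20\le(L\log L)/16$, so~\eqref{eq:master} applies. This deals with the second term of the maximum.

For the first term, let $n=\ip{(1-\eps)\log N/I(G,F)}$ and $\Lambda=\sum_{i=\ks+1}^{\ks+n}\log(dG/dF)(\bm X_i)$. For quiet $\ks$, a change of measure gives
\[
\Pa(\ks<\tau\le\ks+n)\le N^{1-\eps/2}\,\frac{\log^3N}N+\Pa\{\Lambda>(1-\eps/2)\log N\}.
\]
The right-hand side depends neither on $\ks$ nor on the procedure, and it tends to zero by the law of large numbers.
\end{proof}

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:fixed}}
\label{app:upper}

\subsection{Tests with few states}

A \emph{test of length $n$ with $s$ states} starts from a fixed state and reads $n$ observations by deterministic time-varying rules, with at most $s$ states at each time. We allow $s$ to be real. Its output, 0 or 1, is a function of the last state. A test can be lengthened by ignoring observations.

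Let $(\Cc_0,\Cc_1)$ be a pair of sets of d.f.s, and let the observations be independent with a common d.f. The test \emph{errs} if this d.f.\ is in $\Cc_0$ and the output is 1, or if it is in $\Cc_1$ and the output is 0. It has \emph{exponents} $(a,b)$ if these errors have probabilities at most $e^{-a}$ and $e^{-b}$, uniformly over $\Cc_0$ and $\Cc_1$, respectively. The pair is \emph{separated} if some measurable $f$ with finitely many values satisfies $\sup_{F\in\Cc_0}\int f\,dF<\inf_{F\in\Cc_1}\int f\,dF$.

\begin{lem}
\label{lem:amp}
For every separated pair, there are constants $s_0\ge5$ and $C$ such that, for all $s\ge s_0$ and $a\ge b\ge\max(1,\log a)$, some test with $s$ states has exponents $(a,b)$ and length at most
\[
Ca\left\{1+\frac{b\,\log_{(\ip{s/5})}b}s\right\}.
\]
\end{lem}

\begin{proof}
Let $\ell(s;a,b)=\ell(s;b,a)$ be the smallest length at which tests with $s$ states exist both for the exponents $(a,b)$ and for $(b,a)$. We start from three constructions.

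\emph{Counting.} After approximation and rescaling, we may assume that $f$ is integer-valued. Store the partial sums of the $f(\bm X_i)$ and compare their final average with a number in the middle of the gap. By Hoeffding's inequality, there is $C_0\ge1$ such that
\begin{equation}
\label{eq:count}
\ell(s;a,a)\le C_0a\qquad\text{if }a\ge1\text{ and }s\ge C_0a.
\end{equation}

\emph{Repeating.} Run $r$ copies of a test one after the other, and output 1 if all of them do. This needs one more state, which is entered for good when a copy outputs 0. The exponents $(a,b)$ become $(ra,b-\log r)$. If we output 1 when at least one copy does, they become $(a-\log r,rb)$. Since $\lceil a/a'\rceil\le a$ when $2\le a'\le a$, we obtain
\begin{equation}
\label{eq:repeat}
\ell(s;a,b)\le\lceil a/a'\rceil\,\ell(s-1;a',b+\log a)\qquad\text{if }2\le a'\le a.
\end{equation}

\emph{A crude test.} Let $a\ge1$. Take the conjunction of $r=\lceil3a\rceil$ tests with exponents $(2,2)$. It outputs 1 with probability at most $4^{-r}$ on $\Cc_0$ and at least $2^{-r}$ on $\Cc_1$. The disjunction of $\lceil a\rceil2^r$ copies of it has error probabilities at most $\lceil a\rceil2^{-r}\le e^{-a}$ and $e^{-a}$. Therefore
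\begin{equation}
\label{eq:crude}
\ell(s;a,a)\le16C_0e^{5a}\qquad\text{if }a\ge1\text{ and }s\ge2C_0+2.
\end{equation}

Now fix $s\ge s_0$ and let $h=s/(4C_0)$. By the choice of $s_0$, we may assume that $h$ exceeds any absolute constant required below. For $x\ge h$, define
\[
B(x)=\max(h,\log^2x)\le x,\qquad\rho(s',x)=\frac{\ell(s';x,B(x))}{xB(x)}.
\]
Let $s'\ge s/2+1$. By~\eqref{eq:crude}, we always have
\begin{equation}
\label{eq:end1}
\rho(s',x)\le16C_0e^{5x}/h.
\end{equation}
If $\log^2x\le h$, then~\eqref{eq:repeat} and~\eqref{eq:count} give $\ell(s';x,h)\le(2x/h)\,\ell(s/2;2h,2h)\le4C_0x$, that is,
\begin{equation}
\label{eq:end2}
\rho(s',x)\le4C_0/h.
\end{equation}
If $\log^2x>h$, set $g(x)=\log^2x+\log x$. As $h$ is large, $h\le g(x)\le\sqrt x$ and $5g(g(x))\le\log x$. Applying~\eqref{eq:repeat} with $a=x$, $b=\log^2x$ and $a'=B(g(x))$, we get
\begin{equation}
\label{eq:step}
\rho(s',x)\le\left\{1+\frac{B(g(x))}x\right\}\frac{g(x)}{\log^2x}\,\rho(s'-1,g(x))\le\left(1+\frac1{\log x}\right)^2\rho(s'-1,g(x)).
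\end{equation}

Let $i=\ip{s/5}$. Starting from $s'=s-1$ and $x_0=x$, apply~\eqref{eq:step} with $x_{l+1}=g(x_l)$ as long as $\log^2x_l>h$, but at most $2i+2$ times. At least $s/2+1$ states remain. Each step at least halves $\log x_l$, so the product of the factors in~\eqref{eq:step} is at most $\exp(4/\sqrt h)\le e$. If the iteration stops early, we conclude with~\eqref{eq:end2}. Otherwise $5x_{l+2}\le\log x_l$ for all $l\le2i$, so that $e^{5x_{2i+2}}\le x_{2i}\le\log_{(i)}x$, and we conclude with~\eqref{eq:end1}. In both cases,
\begin{equation}
\label{eq:rho}
\rho(s-1,x)\le16eC_0(\log_{(i)}x)/h.
\end{equation}

Finally, let $a$ and $b$ be as in the statement. If $a\le2h$, then~\eqref{eq:count} suffices. Otherwise, let $x=\max(h,2b)$. Then $b+\log a\le x$ and $B(x)\le a$, so~\eqref{eq:repeat} with $a'=B(x)$ gives $\ell(s;a,b)\le2ax\,\rho(s-1,x)$. If $x=h$, this is at most $8C_0a$ by~\eqref{eq:end2}. If $x=2b$, the claim follows from~\eqref{eq:rho} and $\log_{(i)}(2b)\le2\log_{(i)}b$.
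\end{proof}

\subsection{Patterns}

A \emph{pattern} is a triple $(f,\mu,\zeta)$, where $\mu>0$ and $\zeta\in(0,1)$ are rational and $f$ is a rational-valued function of finitely many indicators $\1(\cdot\le\bm x)$. It defines four sets of d.f.s:
\begin{align*}
\Nc&=\Big\{F:\int e^f\,dF\le1\Big\},&\Nc^\circ&=\Big\{F:\int e^f\,dF\le1-\zeta\Big\},\\
\Ac&=\Big\{G:\int f\,dG\ge\mu+\zeta\Big\},&\Ac^\circ&=\Big\{G:\int f\,dG\ge\mu+2\zeta\Big\}.
\end{align*}
By Jensen's inequality, $\int f\,dF\le0$ on $\Nc$, so that $\Nc\cap\Ac=\emptyset$. We say that the pattern \emph{fits} $(F,G)$ if $F\in\Nc^\circ$ and $G\in\Ac^\circ$.

\begin{lem}
\label{lem:fit}
Let $F\ne G$ and let $\mu\in(0,I(G,F))$ be rational. There is a function $f$, based on points with rational coordinates, such that $(f,\mu,\zeta)$ fits $(F,G)$ for all sufficiently small rational $\zeta$.
\end{lem}

\begin{proof}
The lower orthants with rational corners generate the Borel $\sigma$-field. Hence $I(G,F)$ is the supremum of $\sum_EG(E)\log\{G(E)/F(E)\}$ over the finite partitions taken from the algebra that they generate \citep[Section~2.4]{Pin64}. Choose a partition for which this sum exceeds $\mu$. Truncating its log-ratios at a sufficiently high level gives a step function $f$ with $\int f\,dG-\log\int e^f\,dF>\mu$. After adding a suitable constant to $f$, we have $\int e^f\,dF<1$ and $\int f\,dG>\mu$. These strict inequalities survive a small perturbation that makes the values of $f$ rational.
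\end{proof}

For $r\in\N$, let $L_r=r\log2+2\log r$, so that $2^re^{-L_r}=r^{-2}$.

\begin{lem}
\label{lem:three}
For every pattern, there are an integer $\bar s$ and a constant $C$ such that the following tests exist for all sufficiently large $r$:
\begin{itemize}
\item[\textup{(a)}] an \emph{arming test} for $(\Nc^c,\Nc^\circ)$, with $\bar s$ states, exponents $(L_r,L_r)$ and length at most $r^3$;
\item[\textup{(b)}] a \emph{screening test} for $(\Ac^c,\Ac^\circ)$, with $\bar s$ states, exponents $(4\log r,4\log r)$ and length at most $\sqrt r$;
\item[\textup{(c)}] for every $s\ge\bar s$, a \emph{confirmation test} for $(\Nc,\Ac)$, with $s$ states, exponents $(L_r,\log L_r)$ and length at most
\begin{equation}
\label{eq:conf}
\frac{L_r}\mu+C\log L_r+C\,\frac{L_r\log L_r}s\,\log_{(\ip{s/5})}(\log L_r)\le r^2.
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
The three pairs are separated by $-e^f$, $f$ and $f$, respectively. Thus (a) and (b) follow from Lemma~\ref{lem:amp}.

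For (c), write $L=L_r$. Consider the test of length $u=\lceil C_1\log L\rceil$ that outputs 1 if $\sum_{i\le u}f(\bm X_i)\ge u\mu$. On $\Nc$, it errs with probability at most $e^{-u\mu}$ by Markov's inequality. On $\Ac$, it errs with probability at most $L^{-2}$ by Hoeffding's inequality, if $C_1$ is large. The conjunction of $\lceil L/(u\mu)\rceil\le L$ copies has exponents $(L,\log L)$ and length at most $L/\mu+u$. As $f$ takes finitely many rational values, it needs at most $C_2\log L$ states. This settles the case $s\ge C_2\log L$. If $s<C_2\log L$, use Lemma~\ref{lem:amp} with $(a,b)=(L,\log L)$, together with $L\le C_2(L\log L)/s$.
\end{proof}

\subsection{The procedure}

Let $(f_j,\mu_j,\zeta_j)$, $j=1,2,\dots$, be a finite or infinite list of patterns, with the constants $\bar s_j$ of Lemma~\ref{lem:three}. Set
\[
c_j=\frac{2^{-j-1}}{2/\zeta_j+3},\qquad M_j=2\prod_{i\le j}4(\bar s_i+1)^2.
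\]
We call the set of times $(2^r,2^{r+1}]$ \emph{epoch $r$}. Pattern $j$ is \emph{active} from epoch $r_j$ onwards. The integers $r_1<r_2<\cdots$ are chosen so large that Lemma~\ref{lem:three} applies to pattern $j$ for all $r\ge r_j$, that $2r^3\le2^r$ for all $r\ge r_1$, and that
\begin{equation}
\label{eq:rj}
r_j\ge1+2^j/\alpha,\qquad S(2^{r_j})\ge\max(2M_j,\bar s_j/c_j).
\end{equation}
This is possible if $S(k)\to\infty$, and also if the list is finite and $S$ is a large enough constant. At most $\log_2r$ patterns are active in epoch $r$.

\emph{The schedule.} Divide epoch $r$ into \emph{arming blocks}, whose length is the power of two in $[r^3,2r^3)$. Divide it also into \emph{screening blocks}, whose length is the power of two in $[\sqrt r,2\sqrt r)$. For each active pattern $j$, schedule an arming test on every arming block and a screening test on every screening block. Let $n_{j,r}$ be the length of its confirmation test with $c_jS(2^r)$ states. Schedule a copy of that test to start at the first time of the epoch, and then every $\lceil\zeta_jn_{j,r}\rceil$ steps within the epoch. These copies may overlap and may end in the next epoch. Every scheduled test has an output determined by its observations, whether or not the procedure runs it.

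The procedure is idle before epoch $r_1$. It then alternates between two modes, starting in the first one with all stored values equal to 0.

\emph{Watching.} The procedure runs the arming and screening tests of all active patterns, and stores the last two arming outputs of each of them (initially 0). At the end of a screening block, pattern $j$ is a \emph{candidate} if its screening test outputs 1 and at least one of its stored arming outputs is 1. One further bit records whether the previous screening block produced a candidate. If two consecutive screening blocks produce candidates, the procedure selects, among the candidates of the second block, the one whose next scheduled confirmation test ends first. Ties are broken by the index. It then changes mode.

\emph{Confirming.} The procedure forgets everything except the selected pattern, waits for the next confirmation test of that pattern and runs it. If the output is 1, it raises the alarm. Otherwise it resumes watching with all stored values equal to 0. The arming and screening tests whose blocks have already begun are then marked as void and count as giving the output 0.

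\begin{lem}
\label{lem:proc}
This procedure has budget $S$ and level $\alpha$. Moreover, fix $j$ and let $r$ denote the epoch that contains $\ks$. Uniformly over the pairs $(F,G)$ fitted by pattern $j$, the delay is at most
\begin{equation}
\label{eq:procdelay}
7\sqrt r+1+(1+\zeta_j)\max(n_{j,r},n_{j,r+1}).
\end{equation}
\end{lem}

\begin{proof}
\emph{Memory.} Suppose that $J$ patterns are active at time $k$. Watching requires at most $M_J\le S(k)/2$ states. At most $2(1/\zeta_i+1)$ scheduled confirmation tests of pattern $i$ are in progress at time $k$, since they come from at most two epochs. Including a waiting state, confirming pattern $i$ thus requires at most $(2/\zeta_i+3)c_iS(k)=2^{-i-1}S(k)$ states. The state set is the disjoint union of these sets, and so has at most $S(k)$ elements.

\emph{Level.} An alarm through pattern $i$ requires that one of its arming tests and one of its confirmation tests both output 1. Under $\P_F$, the former is an error if $F\notin\Nc_i$, and the latter is an error if $F\in\Nc_i$. At most $2^r$ tests of each kind start in epoch $r$, and each commits the error in question with probability at most $e^{-L_r}$. By~\eqref{eq:rj},
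\[
\P_F(\tau<\infty)\le\sum_i\sum_{r\ge r_i}r^{-2}\le\sum_i\frac1{r_i-1}\le\alpha.
\]

\emph{Delay.} Let $\ks$ be large and set $R=3r^3$. Up to epoch $r+1$, every block and every stay in the confirming mode lasts at most $R$ steps. Let $k_1<k_2<k_3$ be the first three ends of screening blocks that are strictly larger than $\ks$. Then $k_3\le\ks+7\sqrt r$. Let $E$ be the event that none of the following scheduled tests errs:
\begin{itemize}
\item the arming and screening tests whose blocks lie in $[\ks-8R,\ks]$;
\item the screening tests that end at $k_2$ or $k_3$;
\item for each active pattern, the first confirmation test after $k_2$ and the first one after $k_3$.
\end{itemize}
The tests of the first group read observations from $F$ only, and the others read observations from $G$ only. As there are $O(\log r)$ active patterns, the union bound gives
\[
\Pa(E^c)=O\{(r^3\cdot r^{-4}+r^{-1})\log r\}\to0,
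\]
uniformly in $F$ and $G$.

Suppose that $E$ occurs and that $\tau>\ks$. A candidate $i$ at a time in $[\ks-5R,\ks]$ would imply both $F\in\Nc_i$ and $F\in\Ac_i$, which is impossible. Hence the procedure is watching throughout $[\ks-4R,\ks]$, and it does not change mode at $k_1$. In particular, it has run the last arming test of pattern $j$ that was completed by time $\ks$. That test gave the output 1 because $F\in\Nc_j^\circ$. This output is kept until two more arming blocks have ended, hence beyond $k_3$.

Since $G\in\Ac_j^\circ$, pattern $j$ is a candidate at $k_2$, and again at $k_3$ if the procedure is still watching. The procedure therefore starts confirming at $k_2$ or $k_3$. The selected pattern $i$ has passed its screening test, so $G\in\Ac_i$, and its confirmation test outputs 1. By the selection rule, that test ends no later than the next confirmation test of pattern $j$. This gives~\eqref{eq:procdelay}.
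\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Use the countable list of all patterns based on points with rational coordinates. Given $F\ne G$ and $\eps>0$, Lemma~\ref{lem:fit} provides a pattern $j$ that fits $(F,G)$ and satisfies $(1+\zeta_j)/\mu_j<1/I(G,F)+\eps$. If $\ks$ belongs to epoch $r$, then $L_r\sim L_{r+1}\sim\log\ks$ and $S(2^{r+1})\ge S(2^r)\ge S(\ks)/2$. Inserting~\eqref{eq:conf} into~\eqref{eq:procdelay} yields~\eqref{eq:upper}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:fixed}]
Let $(u,v)\in[0,1]^2$ with $|u-v|\ge\Delta$. By Lemma~\ref{lem:fit}, some univariate pattern fits the pair of Bernoulli laws with parameters $u$ and $v$. After halving $\zeta$, it fits all pairs in a neighborhood of $(u,v)$. By compactness, finitely many patterns suffice for all such $(u,v)$. Composing them with $\1(\cdot\le\bm x_\ell)$, $\ell\le p$, gives a finite list such that every pair $(F,G)$ in the statement is fitted by one of its members. The constants $\bar s_j$, $c_j$ and $M_j$ can be chosen to depend only on $p$ and $\Delta$.

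Take a constant $S$ with $S\ge2M_j$ and $c_jS\ge\max\{\bar s_j,5(q+1)\}$ for all $j$. By Lemma~\ref{lem:proc} and~\eqref{eq:conf}, the delay is uniformly $O(\log\ks\cdot\log\log\ks\cdot\log_{(q+1)}\ks)$. This is below the stated bound for large $\ks$.
\end{proof}

\section{Proof of Theorem~\ref{thm:iff}}
\label{app:cor}

\begin{proof}[\bf Proof of Theorem~\ref{thm:iff}]
In all three cases, sufficiency follows from Theorem~\ref{thm:upper}. Note that $\lambda(k)=1$ for large $k$ in cases (ii) and (iii). We now prove necessity.

(i) Suppose that $S$ is bounded and let $\delta=(1-\alpha)/2$. The laws of $Z_k$ lie in a simplex of bounded dimension. Take a sufficiently large finite set of distinct d.f.s. For every $k$, two of them give laws of $Z_k$ at total variation distance at most $\delta$. Some pair $F\ne G$ does so for infinitely many $k=\ks$. For these values, the Markov property gives
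\[
\Pa(\tau<\infty)\le\P_G(\tau<\infty)+\delta\le\alpha+\delta<1.
\]

(ii) Fix a pair that satisfies Condition~\ref{cond:LR}, and suppose that the delay at this pair is at most $C\log\ks$. Then $\Pa(\ks<\tau\le\ks+2C\log N)\ge(1-\alpha)/2$ for all $\ks\in[N,2N)$ and all large $N$. By Theorem~\ref{thm:lower}, this forces $c\log\log N/S(N)\le2C$ for all large $N$.

(iii) Let $F$ be uniform on $[0,1]^d$, and split the cube into sets $E_1,\dots,E_M$ of equal volume. Put $G_j=\frac12F+\frac12F(\cdot\mid E_j)$. These d.f.s average to $F$, and every pair $(F,G_j)$ satisfies Condition~\ref{cond:LR}. The divergence $I=I(G_j,F)$ does not depend on $j$ and tends to infinity with $M$. Take $M$ so large that $I\ge4$.

We use the notation of the proof of Theorem~\ref{thm:lower}, with a quiet $\ks\in[N,2N)$, $n=\ip{2L/I}$ and the slope $\sigma=I/4$. Then $\sigma n\le L/2$. The heights depend only on $F$. Let $\Gamma_j$ be the total cost computed with $G=G_j$.

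Consider a state of height $y-x$ with $x>0$. Let $\omega$ and $\omega_j$ be the probabilities, under $F$ and $G_j$, that the next height is at least $y$. By~\eqref{eq:markov}, $\omega\le e^{-x-\sigma}\le\frac12$. Since $G_j\ge F/2$ as measures, $1-\omega_j\ge\frac14$, and so $-\log(1-\omega_j)\le2\omega_j$. Moreover, the $\omega_j$ average to $\omega$. Integrating over $x$ and summing over states and times, we obtain
\[
\frac1M\sum_{j=1}^M\Gamma_j\le2nse^{-\sigma}\le\frac{20\,L\,S(N)}{Ie^{I/4}}.
\]
The assumed delay bound implies that $\P_{F,G_j}^{\ks}(\ks<\tau\le\ks+n)\ge(1-\alpha)/2$ for every $j$ and all large $N$. Thus~\eqref{eq:master} fails, and $\Gamma_j>(L\log L)/16$ for every $j$. It follows that
\[
\liminf_{N\to\infty}\frac{S(N)}{\log\log N}\ge\frac{Ie^{I/4}}{320}.
\]
Letting $M\to\infty$ completes the proof.
\end{proof}

\section{Proofs of Propositions~\ref{prop:dep} and~\ref{prop:test}}
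\label{app:rest}

\begin{proof}[\bf Proof of Proposition~\ref{prop:dep}]
The proof of Lemma~\ref{lem:proc} uses only union bounds over errors of scheduled tests, each of which reads a stretch of one stationary series. It is therefore enough to control these errors.

(i) Consider a separated pair with function $f$. Choose $g$ such that $\bar\varphi_g(\max f-\min f)$ is at most a quarter of the gap between the two sets of expectations. Let the counting test read only the observations in positions $g,2g,\dots$ of its block. The conditional expectation of each summand, given the observations at least $g$ steps earlier, differs from its mean by at most a quarter of the gap. By the Azuma--Hoeffding inequality, \eqref{eq:count} holds with a larger $C_0$, and the error bounds are valid conditionally on all observations preceding the block.

Such conditional bounds multiply under repetition exactly as in the independent case. Hence~\eqref{eq:repeat}, \eqref{eq:crude} and Lemma~\ref{lem:amp} remain valid. We now take all confirmation tests from Lemma~\ref{lem:amp}. This replaces $L_r/\mu$ by $CL_r$ in~\eqref{eq:conf}, and the rest of Appendix~\ref{app:upper} is unchanged.

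(ii) Consider a test with $s$ states, with rules $\phi_i$ and successive states $Z_i$, that reads a stretch of the $\bm X_{t_i}$. Let $V_i(z)$ be the probability of the output 1 when the test is in state $z$ after step $i$ and the remaining observations are independent with the same d.f. Then
\[
|\Ex V_i(Z_i)-\Ex V_{i-1}(Z_{i-1})|=\Big|\sum_z\Cov\big\{\1(Z_{i-1}=z),V_i(\phi_i(z,\bm X_{t_i}))\big\}\Big|\le s\,\bar\alpha_{t_i-t_{i-1}},
\]
because $V_i$ takes its values in $[0,1]$. By telescoping, the error probability of the test exceeds its value under independence by at most the sum of these terms over its block.

The numbers of states of all scheduled tests that cover step $i$ add up to at most $S(i)$. Thus a union bound over tests starting after step $i_0$ increases by at most $\sum_{i>i_0}S(i)\bar\alpha_{t_i-t_{i-1}}$, which tends to zero as $i_0\to\infty$. The statements on the delay follow. For the level, construct the procedure with $\alpha/2$ in place of $\alpha$, and take $r_1$ so large that this sum is at most $\alpha/2$ for $i_0=2^{r_1}$.
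\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:test}]
Use the construction of Appendix~\ref{app:lower} with $\sigma=0$, where $A$ is the set of final states at which the test decides for $G$. The initial height is at most $-a$, and the states in $A$ have height 0. By Lemma~\ref{lem:barrier}~(ii), some $y\in(-a,0)$ satisfies $\chi(y)\le\kappa ns/a$. Lemma~\ref{lem:barrier}~(i) then gives
\[
e^{-b}\ge Q(Z_n\notin A)\ge e^{-\kappa ns/a}.
\]
This proves that $ab\le\kappa ns$, and hence the upper bound on $\log(1/\pi_{n,s})$.

For the lower bound, apply Lemma~\ref{lem:amp} to the separated pair $(\{F\},\{G\})$ with $a=b=c\{ns/\log_{(\ip{s/5})}n\}^{1/2}$, where $c\le1$. As $s\le n$, the resulting length is at most $C(c+c^2)n$, which is at most $n$ for small $c$. The requirement $a\ge1$ holds once $s_0\ge c^{-2}$.
\end{proof}

\end{document}
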